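# On the Limits of the Validation of Gibbs Algorithms: Equilibria, Regularization and Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms that satisfy the identity of Perlaza, Esnaola, Bisson and Poor between training errors, test errors and the Jeffreys divergence are determined for finite sets of models. They are the entropy-regularized equilibria of symmetric zero-sum games, and they can be far more accurate than Gibbs algorithms. Problems are constructed on which one of them has excess risk $O(\sqrt{\log n/n})$ from $n$ data points, whereas every Gibbs algorithm, and every other regularized empirical risk minimizer, has excess risk arbitrarily close to one. A second family of problems, learnable at the same rate, defeats every algorithm whose summed test errors are never below its summed training errors. Finally, the price of this inequality is determined. On problems learnable to accuracy $\varepsilon$, enforcing it up to a slack $s\le 2\varepsilon$ costs a worst-case excess risk of $1-s/(2\varepsilon)$, asymptotically within $\varepsilon$.

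## I. Introduction

The Gibbs algorithm (GA) draws a model from the probability measure that minimizes the expected empirical risk plus a multiple of the relative entropy to a prior. Perlaza, Esnaola, Bisson and Poor [1] showed that two GAs, each tested on the training dataset of the other, obey an exact law. Under a common prior and proportional regularization, the weighted sum of their test errors exceeds that of their training errors by a multiple of the Jeffreys divergence between their outputs [1, Corollary 2]. In particular, the first sum is never the smaller one [1, Corollary 3]. These statements, called here the *validation identity* and the *validation inequality*, hold for all pairs of datasets. Averaging the identity yields the formula of Aminian et al. [2] for the generalization error.

The inequality is shared by every regularized form of empirical risk minimization (ERM), as it expresses the monotonicity of subdifferentials [3]. Regularization can succeed where ERM fails [4], but it has limits. In multiclass classification, Asilis et al. [5] exhibit a properly learnable class on which every penalty on individual models fails. They also describe penalized rules through cycles of preferences and show that proper learners can be forced to make training errors. Penalties that depend on the test pattern are treated in [5] and [6]. These results do not address algorithms that satisfy the inequality without minimizing a fixed penalized risk.

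Three questions follow. Is the validation identity particular to GAs? If not, can another algorithm keep the identity and learn problems that regularization cannot? Can every learnable problem be learned while keeping at least the inequality?

This paper answers these questions. Theorem 1 determines all algorithms that satisfy the identity. Theorem 2 shows that one of them outperforms all regularized ERM rules by essentially the whole range of the loss. Theorem 3 shows that the inequality can nevertheless make learning impossible, and Theorem 4 determines, with the sharp constant, how much it must be relaxed. Unlike the lower bounds in [5] and [6], those below cover arbitrary penalties on probability measures and, in Theorem 3, rules that minimize no objective. They use real-valued losses, so they do not imply those results.

## II. Problem Formulation

A learning problem consists of a finite set of models $\mathcal M$, a finite set of data points $\mathcal Z$, and losses $\ell(\theta,z)\in[0,1]$. This fits the setting of [1] by taking $\ell(\theta,z)$ as the prediction, zero as the label of every data point, and the absolute loss.

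The empirical risk on a dataset $\boldsymbol z=(z_1,\dots,z_n)$ and the risk under a source $\mu$ on $\mathcal Z$ are
$$
\mathsf L_{\boldsymbol z}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \mathsf L_\mu(\theta)=\sum_{z}\mu(z)\,\ell(\theta,z).
$$

### A. Notation

Functions and measures on $\mathcal M$ are treated as vectors, and logarithms are natural. The expected empirical risk of a probability measure $P$ is $\mathsf R_{\boldsymbol z}(P)=\langle \mathsf L_{\boldsymbol z},P\rangle$. The Jeffreys divergence is
$$
\mathsf J(P,P')=D(P\|P')+D(P'\|P).
$$
The set $\triangle_Q$ contains the probability measures that are absolutely continuous with respect to a nonzero measure $Q$.

An *algorithm* assigns a probability measure $P_{\boldsymbol z}$ on $\mathcal M$ to each dataset. Its worst-case *excess risk* is
$$
\mathcal E_n=\sup_\mu\Big(\mathbb E_{\boldsymbol Z\sim\mu^n}\langle \mathsf L_\mu,P_{\boldsymbol Z}\rangle-\min_\theta \mathsf L_\mu(\theta)\Big)\in[0,1].
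$$

### B. The Validation Identity and Inequality

Each dataset is assigned a regularization factor $\lambda_{\boldsymbol z}>0$ that depends only on its size.

**Definition 1 (Validation Identity).** An algorithm satisfies the validation identity on a collection of datasets if, for all $\boldsymbol z$ and $\boldsymbol z'$ in the collection,
$$
\Big\langle \frac{\mathsf L_{\boldsymbol z}}{\lambda_{\boldsymbol z}}-\frac{\mathsf L_{\boldsymbol z'}}{\lambda_{\boldsymbol z'}},\,P_{\boldsymbol z'}-P_{\boldsymbol z}\Big\rangle=\mathsf J(P_{\boldsymbol z},P_{\boldsymbol z'}).\tag{1}
$$

When $\lambda_{\boldsymbol z}$ is inversely proportional to the size, (1) is the identity in [1, Corollary 2]. For datasets of equal size, the summed test errors minus the summed training errors equal
$$
\mathsf V(\boldsymbol z,\boldsymbol z')=\langle \mathsf L_{\boldsymbol z}-\mathsf L_{\boldsymbol z'},P_{\boldsymbol z'}-P_{\boldsymbol z}\rangle .
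$$

**Definition 2 (Slack).** An algorithm on $\mathcal Z^n$ has slack $s\ge0$ if $\mathsf V(\boldsymbol z,\boldsymbol z')\ge -s$ for all $\boldsymbol z,\boldsymbol z'\in\mathcal Z^n$.

Slack zero is the inequality in [1, Corollary 3] for equal sizes. It is implied by (1).

### C. Regularized ERM

**Definition 3 (Regularized ERM).** An algorithm on $\mathcal Z^n$ is a regularized ERM if there is a function $\Psi$ from probability measures to $\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that $P_{\boldsymbol z}$ minimizes $\mathsf R_{\boldsymbol z}+\Psi$ for every $\boldsymbol z$.

The function $\Psi$ may depend on the problem and on $n$. Ties may be broken using the whole dataset. The definition includes every GA, every $f$-divergence regularization, and ERM itself. Adding the optimality inequalities of two datasets shows that a regularized ERM has slack zero.

## III. Solutions to the Validation Identity

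Let $Q$ be a nonzero measure on $\mathcal M$, and let $B$ be a skew-symmetric matrix indexed by $\mathcal M$. Let $\mathcal F$ be the intersection of $\triangle_Q$ with an affine subspace, and assume that some member of $\mathcal F$ has the same support as $Q$.

**Definition 4 (Equilibrium Gibbs Algorithm).** The equilibrium Gibbs algorithm (EGA) with parameters $(Q,B,\mathcal F)$ outputs the solution to
$$
P_{\boldsymbol z}=\arg\min_{P\in\mathcal F}\ \mathsf R_{\boldsymbol z}(P)+\lambda_{\boldsymbol z}\big(D(P\|Q)+\langle P,BP_{\boldsymbol z}\rangle\big).\tag{2}
$$

The measure $P_{\boldsymbol z}$ appears on both sides of (2). When $\mathcal F=\triangle_Q$, the equation reads
$$
P_{\boldsymbol z}(\theta)\propto Q(\theta)\exp\big(-\mathsf L_{\boldsymbol z}(\theta)/\lambda_{\boldsymbol z}-(BP_{\boldsymbol z})(\theta)\big),\tag{3}
$$
and $B=0$ gives the GA. Such fixed points are known as quantal response equilibria [7], here of a symmetric zero-sum game. They also appear in learning from preferences [8]. Their standard properties are recalled in the following lemma.

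**Lemma 1.** *Equation (2) has a unique solution. A measure $P\in\mathcal F$ is this solution if and only if it has the same support as $Q$ and, on that support,*
$$
\log(P/Q)+\mathsf L_{\boldsymbol z}/\lambda_{\boldsymbol z}+BP\ \perp\ \operatorname{span}(\mathcal F-\mathcal F).\tag{4}
$$

*Proof:* Replace $P_{\boldsymbol z}$ on the right-hand side of (2) by a fixed $P'\in\mathcal F$. The objective is strictly convex, and its minimizer is continuous in $P'$. Brouwer's theorem then gives a solution to (2).

Since $x\log x$ has slope $-\infty$ at zero, the minimizer has the same support as $Q$. It is therefore characterized by the orthogonality of the gradient to $\mathcal F-\mathcal F$, which gives (4). If $P$ and $P'$ both satisfy (4), subtracting and pairing with $P-P'$ gives $\mathsf J(P,P')=0$, because $\langle x,Bx\rangle=0$ for all $x$. ∎

The following theorem shows that EGAs are the only solutions to (1).

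**Theorem 1.** *An algorithm satisfies the validation identity on a nonempty collection of datasets if and only if it coincides there with an EGA.*

*Proof:* For an EGA, subtract the instances of (4) for $\boldsymbol z$ and $\boldsymbol z'$ and pair the result with $P_{\boldsymbol z}-P_{\boldsymbol z'}$. The term containing $B$ vanishes, and (1) remains.

Conversely, assume (1). Its left-hand side is finite, so all outputs have the same support. Restrict all vectors to this support and let $y_{\boldsymbol z}=-\mathsf L_{\boldsymbol z}/\lambda_{\boldsymbol z}-\log P_{\boldsymbol z}$. Then (1) states that
$$
\langle y_{\boldsymbol z}-y_{\boldsymbol z'},P_{\boldsymbol z}-P_{\boldsymbol z'}\rangle=0.
$$
Fix a dataset $\boldsymbol u$ in the collection, and let $a_{\boldsymbol z}=P_{\boldsymbol z}-P_{\boldsymbol u}$ and $b_{\boldsymbol z}=y_{\boldsymbol z}-y_{\boldsymbol u}$. Taking $\boldsymbol z'=\boldsymbol u$ gives $\langle a_{\boldsymbol z},b_{\boldsymbol z}\rangle=0$. Expanding the general case then gives
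$$
\langle a_{\boldsymbol z},b_{\boldsymbol z'}\rangle=-\langle b_{\boldsymbol z},a_{\boldsymbol z'}\rangle.\tag{5}
$$

The next step is the classical description of isotropic subspaces by skew forms; see, e.g., [9]. Let $\mathcal W$ be the span of the vectors $a_{\boldsymbol z}$, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. If a finite combination $\sum c_{\boldsymbol z}a_{\boldsymbol z}$ vanishes, then (5) gives $\sum c_{\boldsymbol z}b_{\boldsymbol z}\perp\mathcal W$. Hence there is a linear map $B$ with $Ba_{\boldsymbol z}=\Pi b_{\boldsymbol z}$ and $B=0$ on $\mathcal W^\perp$. It is skew-symmetric by (5).

Let $Q=\exp(BP_{\boldsymbol u}-y_{\boldsymbol u})$ and $\mathcal F=(P_{\boldsymbol u}+\mathcal W)\cap\triangle_Q$, with $Q$ and $B$ extended by zero outside the common support. Then
$$
\log(P_{\boldsymbol z}/Q)+\mathsf L_{\boldsymbol z}/\lambda_{\boldsymbol z}+BP_{\boldsymbol z}=\Pi b_{\boldsymbol z}-b_{\boldsymbol z}\perp\mathcal W,
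$$
and Lemma 1 completes the proof. ∎

For two independent datasets drawn from $\mu^n$, the mean of $\mathsf V$ is twice the generalization error. The mean of $\mathsf J$ is twice the sum of the mutual and lautum information between dataset and model. This yields an extension of the formula in [2].

**Corollary 1.** *The generalization error of every EGA equals its regularization factor times the sum of the mutual information and the lautum information between the dataset and the model.*

## IV. Learning under Validation Constraints

Throughout this section, $n\ge2$ and $d\ge2$ are integers, $\delta\in[1/d,1]$, and
$$
K=d^2,\qquad \rho=d^{-1/(2n)},\qquad r_n=\frac{8+2\sqrt{\log n}}{\sqrt n}.
$$
Two graphs are used:

- $T_d$ is the rooted $d$-ary tree of depth $K$, with edges directed away from the root.
- $H_d$ is a finite, connected, undirected, $d$-regular graph of girth greater than $4K$. Regular graphs of every degree $d\ge2$ and arbitrarily large girth exist [10].

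In both cases the models are the vertices. A data point is a pair $(v,\omega)$, where the *mark* $v$ is a vertex and $\omega$ is any set of edges, called *open*. The loss is
$$
\ell\big(\theta,(v,\omega)\big)=\min\Big\{1,\frac{\operatorname{dist}_\omega(v,\theta)}{K}\Big\}+\delta\,\mathbf 1\{\theta=v\},\tag{6}
$$
where $\operatorname{dist}_\omega(v,\theta)$ is the length of a shortest open path from $v$ to $\theta$, or $+\infty$ if there is none. Thus a data point favors the models that can be reached from its mark, and slightly penalizes the mark itself.

For a vertex $h$, let $\mu_h$ be the following source. The mark is $h$, each edge reachable from $h$ is open independently with probability $\rho$, and all other edges are closed. Among $d$ edges leaving $h$, on average $d\rho^n=\sqrt d$ are open in all $n$ data points. These edges play the role of the unobserved coordinates in [4].

**Lemma 2.** *On either graph, every algorithm and every vertex $h$ satisfy*
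$$
\mathcal E_n\ge1-\rho-\delta-\mathbb E_{\boldsymbol Z\sim\mu_h^n}P_{\boldsymbol Z}(h).
$$

*Proof:* For $\theta\ne h$, there is at most one path of length less than $K$ from $h$ to $\theta$, and it is open with probability at most $\rho$. Hence $\mathsf L_{\mu_h}(\theta)\ge1-\rho$, whereas $\mathsf L_{\mu_h}(h)=\delta$. ∎

The upper bounds use sample compression [11]. A *piece* is a single vertex or, in $H_d$, the vertex set of a path of length at most $2K$.

**Lemma 3.** *Let $\mathcal C(\boldsymbol z)$ be the union of a list of at most $n^8$ pieces, each of which is a function of at most two data points at prescribed positions in $\boldsymbol z$. Then, for every source $\mu$,*
$$
\mathbb E\max_{\theta\in\mathcal C(\boldsymbol Z)}|\mathsf L_\mu(\theta)-\mathsf L_{\boldsymbol Z}(\theta)|\le r_n .
$$

*Proof:* Fix a piece and condition on two data points that determine it. These contribute at most $2/n$ to the deviation. Let $\Delta$ be the maximum over the piece of $\frac1n|\sum_i(\mathsf L_\mu(\theta)-\ell(\theta,Z_i))|$, where the sum runs over the other $n-2$ points. Write
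$$
\ell\big(\theta,(v,\omega)\big)=1-\frac1K\sum_{j=0}^{K-1}\mathbf 1\{\operatorname{dist}_\omega(v,\theta)\le j\}+\delta\,\mathbf 1\{\theta=v\}.
$$

Along the piece, each of these indicators is that of a possibly empty interval. Indeed, two vertices of the piece within open distance $j$ of $v$ are joined by a path of length at most $2j$ whose vertices have the same property. By the girth condition, this path is a segment of the piece.

An interval indicator is a difference of two half-line indicators. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function of $m$ samples has expected uniform error at most $\sqrt{\pi/(2m)}$. The indicators above have total weight at most two, so
$$
\mathbb E\Delta\le4\sqrt{\pi/(2n)}\le6/\sqrt n.
$$

Changing one data point changes $\Delta$ by at most $1/n$. The bounded differences inequality [13] therefore gives $\mathbb Ee^{u(\Delta-6/\sqrt n)}\le e^{u^2/(8n)}$ for $u>0$, and this remains true without the conditioning. By Jensen's inequality, the expected maximum of $\Delta$ over the list is at most
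$$
\frac6{\sqrt n}+\inf_{u>0}\Big(\frac{8\log n}{u}+\frac u{8n}\Big)=\frac{6+2\sqrt{\log n}}{\sqrt n}.
$$
Adding $2/n$ completes the proof. ∎

When an entry of the lists below does not exist, such as a child of a leaf, it is replaced by the corresponding mark.

### A. Equilibria that Outperform Every Regularizer

Let $|\theta|$ be the depth of $\theta$ in $T_d$. The *rank EGA* is given by (3), with $Q$ the counting measure and
$$
\lambda=\frac1{n^4\log(n|\mathcal M|)},\qquad B(\theta,\theta')=\frac{\operatorname{sign}(|\theta|-|\theta'|)}{\lambda\sqrt n}.
$$
It charges each model for the rank of its depth under the algorithm's own output. A fixed penalty would have to grow by about $\delta$ at every level of the tree, and would eventually outweigh the loss. The rank penalty stays within $\pm1/\sqrt n$ and grows only where the output has mass.

**Theorem 2.** *Consider the problem on $T_d$ with $1/d\le\delta\le\max\{1/d,1/n\}$.*

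*(a) Every regularized ERM, and in particular every GA, satisfies*
$$
\mathcal E_n\ge1-\delta-9d^{-1/(2n)}.
$$

*(b) The rank EGA satisfies the validation identity on $\mathcal Z^n$, and*
$$
\mathcal E_n\le r_n+6/\sqrt n .
$$

*Proof of (a):* Let $\Phi(\boldsymbol z)=\min_P(\mathsf R_{\boldsymbol z}(P)+\Psi(P))$. Since the loss lies in $[0,1]$, any two values of $\Phi$ differ by at most one.

Let $h_0$ be the root and draw $\boldsymbol Z_0\sim\mu_{h_0}^n$. For $j=1,\dots,K$, let $h_j$ be the first child of $h_{j-1}$ whose edge is open in all $n$ data points, and set $\chi_j=0$. If there is no such child, take the first child and set $\chi_j=1$. Form $\boldsymbol Z_j$ from $\boldsymbol Z_{j-1}$ by moving every mark to $h_j$ and closing all edges outside the subtree of $h_j$.

The choice of $h_j$ does not involve the edges of that subtree. Hence, given $h_j$, the dataset $\boldsymbol Z_j$ has law $\mu_{h_j}^n$. Moreover, $\mathbb E\chi_j=(1-\rho^n)^d\le e^{-\sqrt d}$.

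For every model $\theta$,
$$
\mathsf L_{\boldsymbol Z_{j-1}}(\theta)\le \mathsf L_{\boldsymbol Z_j}(\theta)-\delta\,\mathbf 1\{\theta=h_j\}+\frac1K+\chi_j.\tag{7}
$$
Indeed, if $\chi_j=1$ or $\theta$ is outside the subtree of $h_j$, the right-hand side is at least one. Otherwise, each open distance from $h_{j-1}$ to $\theta$ is one more than that from $h_j$, and (7) follows from (6).

Evaluating the objective for $\boldsymbol Z_{j-1}$ at $P_{\boldsymbol Z_j}$ and using (7) gives
$$
\Phi(\boldsymbol Z_{j-1})\le\Phi(\boldsymbol Z_j)-\delta P_{\boldsymbol Z_j}(h_j)+\frac1K+\chi_j .
$$
Summing over $j$ and taking expectations yields
$$
\delta\sum_{j=1}^K\mathbb E P_{\boldsymbol Z_j}(h_j)\le2+Ke^{-\sqrt d}.
$$
Since $\delta\ge1/d$, some vertex $h$ satisfies
$$
\mathbb E_{\boldsymbol Z\sim\mu_h^n}P_{\boldsymbol Z}(h)\le\frac2d+de^{-\sqrt d}\le\frac8{\sqrt d}\le8\rho,
$$
where the second inequality uses $e^x\ge x^3/6$. Lemma 2 completes the proof. ∎

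*Proof of (b):* The identity follows from Theorem 1. Fix $\boldsymbol z$ and write $P=P_{\boldsymbol z}$. By (3), $P\propto e^{-U/\lambda}$, where
$$
U=\mathsf L_{\boldsymbol z}+\frac{F}{\sqrt n},\qquad F(\theta)=\sum_{\theta'}P(\theta')\operatorname{sign}(|\theta|-|\theta'|)\in[-1,1].
$$
Call $\theta$ *heavy* if $P(\theta)\ge1/(n|\mathcal M|)$. The other models have total mass at most $1/n$. For heavy $\theta$ and arbitrary $\theta'$,
$$
U(\theta)-U(\theta')=\lambda\log\frac{P(\theta')}{P(\theta)}\le n^{-4}.\tag{8}
$$

Let $\mathcal C$ consist of the root, the marks and, if $d\le n$, the children of the marks. Then $|\mathcal C|\le1+n+n^2\le n^3$, and Lemma 3 applies. Let $\nu(c)$ be the fraction of data points with mark $c$.

The first step is to show that every $\theta\notin\mathcal C$ has a strict ancestor $c(\theta)\in\mathcal C$ such that
$$
\mathsf L_{\boldsymbol z}(c(\theta))\le\mathsf L_{\boldsymbol z}(\theta)+\frac{\nu(c(\theta))}n.\tag{9}
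$$
Only the data points on which $\theta$ has loss below one need to be considered. If there are none, take the root. Otherwise, their marks are strict ancestors of $\theta$; let $v$ be the deepest. Take $c(\theta)=v$ if $d>n$, and the child of $v$ towards $\theta$ if $d\le n$. This vertex belongs to $\mathcal C$, so it differs from $\theta$.

For each of these data points, $c(\theta)$ lies on the open path from the mark to $\theta$. Hence the first term of (6) does not increase when $\theta$ is replaced by $c(\theta)$. The second term can be nonzero only if $d>n$, in which case $\delta\le1/n$. This proves (9).

The second step bounds the mass outside $\mathcal C$. Let $\mathcal G_c$ be the set of heavy $\theta\notin\mathcal C$ with $c(\theta)=c$. If it is nonempty, let $\theta$ be a deepest member. The difference
$$
\operatorname{sign}(|\theta|-|\theta'|)-\operatorname{sign}(|c|-|\theta'|)
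$$
is nonnegative for all $\theta'$ and at least one for $\theta'\in\mathcal G_c$. Thus (8) and (9) give
$$
\frac{P(\mathcal G_c)}{\sqrt n}\le\frac{F(\theta)-F(c)}{\sqrt n}\le n^{-4}+\frac{\nu(c)}n .
$$
Summing over $c\in\mathcal C$ gives $\sum_cP(\mathcal G_c)\le2/\sqrt n$. Therefore the heavy members of $\mathcal C$ carry mass at least $1-3/\sqrt n$.

Finally, let $\theta^\star$ minimize $\mathsf L_\mu$. By (8), every heavy $\theta$ satisfies $\mathsf L_{\boldsymbol z}(\theta)\le\mathsf L_{\boldsymbol z}(\theta^\star)+3/\sqrt n$. Consequently,
$$
\langle\mathsf L_\mu,P\rangle\le\mathsf L_{\boldsymbol z}(\theta^\star)+\frac6{\sqrt n}+\max_{\theta\in\mathcal C}|\mathsf L_\mu(\theta)-\mathsf L_{\boldsymbol z}(\theta)| .
$$
Taking expectations and applying Lemma 3 completes the proof. ∎

### B. A Lower Bound under the Validation Inequality

The proof of Theorem 2(a) compares a long chain of datasets, whereas the validation inequality constrains only pairs. On $H_d$, the same effect occurs in both directions of an edge, so pairs suffice. The following theorem assumes nothing about how the algorithm is built.

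**Theorem 3.** *Consider the problem on $H_d$.*

*(a) Every algorithm with slack $s$ satisfies*
$$
\mathcal E_n\ge1-\frac s{2\delta}-\delta-4d^{-1/(2n)}.
$$

*(b) Some deterministic algorithm satisfies $\mathcal E_n\le r_n+\delta\,\mathbf 1\{d>n\}$.*

*Proof of (a):* Draw independent edge sets $\omega_1,\dots,\omega_n$, each containing every edge independently with probability $\rho$. For each vertex $h$, the dataset $\boldsymbol Z_h=((h,\omega_i))_{i\le n}$ has law $\mu_h^n$. Denote its output by $P_h$.

Call an edge *common* if it belongs to every $\omega_i$, and let $k_h$ be the number of common edges at $h$. This number is binomial, with mean $\sqrt d$ and variance at most $\sqrt d$.

If $\{h,h'\}$ is common, the first terms of (6) for the marks $h$ and $h'$ differ by at most $1/K$. Therefore
$$
-s\le\mathsf V(\boldsymbol Z_h,\boldsymbol Z_{h'})\le\delta\big(P_h(h')+P_{h'}(h)-P_h(h)-P_{h'}(h')\big)+\frac2K .
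$$
Let $t=s/(2\delta)$. Since $\delta K\ge d$, it follows that
$$
P_h(h)+P_{h'}(h')\le P_h(h')+P_{h'}(h)+2t+\frac2d .
$$
Sum this inequality over all common edges. Since $\sum_{h'}P_h(h')\le1$ and $k_h\le d$,
$$
\sum_hk_hP_h(h)\le\sum_h(2+tk_h).
$$

Hence some vertex $h$ satisfies $\mathbb E[k_hP_h(h)]\le2+t\sqrt d$. For this vertex,
$$
\sqrt d\;\mathbb EP_h(h)\le\mathbb E[k_hP_h(h)]+\mathbb E|k_h-\sqrt d|\le2+t\sqrt d+d^{1/4}.
$$
As $n\ge2$ implies $\rho\ge d^{-1/4}$, this gives $\mathbb EP_h(h)\le t+3\rho$. Lemma 2 completes the proof. ∎

*Proof of (b):* Let $\mathcal C$ contain the marks and the shortest paths in $H_d$ between all pairs of marks at distance at most $2K$. These paths are unique by the girth condition. If $d\le n$, add all neighbors of the vertices so obtained.

For $d>n$, the set $\mathcal C$ is a union of at most $n^2$ paths. For $d\le n$, it is a list of at most $n^2(2n^2+1)(n+1)\le n^8$ vertices. Lemma 3 applies in both cases. The algorithm minimizes $\mathsf L_{\boldsymbol z}$ over $\mathcal C$, so it suffices to show that, for every $\theta\notin\mathcal C$,
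$$
\min_{c\in\mathcal C}\mathsf L_{\boldsymbol z}(c)\le\mathsf L_{\boldsymbol z}(\theta)+\delta\,\mathbf 1\{d>n\}.\tag{10}
$$

Consider the data points on which $\theta$ has loss below one. If there are none, (10) is immediate. Otherwise, each provides an open path of length less than $K$ from $\theta$ to its mark. By the girth condition, two such paths never meet again after separating.

Let $g$ be the last vertex of the longest initial segment common to all these paths. Either $g$ is a mark, or two of the paths separate at $g$, in which case $g$ lies on the shortest path between their marks. Thus $g\in\mathcal C$ and $g\neq\theta$.

Take $c=g$ if $d>n$, and the neighbor of $g$ towards $\theta$ if $d\le n$. The vertex $c$ lies on all these open paths, so the first term of (6) does not increase. If $d\le n$, then $c$ is not the mark of any of these data points, and the second term vanishes. This proves (10). ∎

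If $\delta$ is irrational, the marks are exactly the vertices at which $\mathsf L_{\boldsymbol z}$ is irrational. With a fixed tie-breaking order, the algorithm in (b) then depends on the dataset only through $\mathsf L_{\boldsymbol z}$, as a GA does. The failure in (a) is therefore not caused by a lack of information in the empirical risk.

### C. The Price of the Validation Inequality

A problem is *$(m,\varepsilon)$-learnable* if some algorithm satisfies $\mathcal E_m\le\varepsilon$. The following theorem shows that the dependence on the slack in Theorem 3 is optimal, including the factor two.

**Theorem 4.** *Let $\varepsilon\in(0,1)$ and $s\in[0,2\varepsilon]$.*

*(a) Every $(m,\varepsilon)$-learnable problem admits, for every $n$, an algorithm with slack $s$ and*
$$
\mathcal E_n\le1-\frac s{2\varepsilon}+\varepsilon+\frac mn .
$$

*(b) For every $\gamma>0$ there is an $m$ with the following property. For every $n\ge2$, there is an $(m,\varepsilon)$-learnable problem on which every algorithm with slack $s$ satisfies*
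$$
\mathcal E_n\ge1-\frac s{2\varepsilon}-\varepsilon-\gamma .
$$

*Proof:* Part (a) uses the subsampling argument of [4]. Let $\tilde P_{\boldsymbol z}$ be the output law of the given algorithm on $m$ points drawn with replacement from $\boldsymbol z$. Its guarantee, applied to the empirical measure of $\boldsymbol z$, gives
$$
\mathsf R_{\boldsymbol z}(\tilde P_{\boldsymbol z})\le\min_\theta\mathsf L_{\boldsymbol z}(\theta)+\varepsilon.
$$
Given the drawn positions, the model is independent of all other data points, so the generalization error is at most $m/n$. Since $\mathbb E\min_\theta\mathsf L_{\boldsymbol Z}(\theta)\le\min_\theta\mathsf L_\mu(\theta)$, the excess risk of $\tilde P$ is at most $\varepsilon+m/n$.

Let $t=s/(2\varepsilon)$ and $P_{\boldsymbol z}=t\tilde P_{\boldsymbol z}+(1-t)\hat P_{\boldsymbol z}$, where $\hat P$ is any ERM. Its excess risk is at most $1-t+\varepsilon+m/n$. For all $\boldsymbol z$ and $\boldsymbol z'$,
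$$
\mathsf R_{\boldsymbol z}(P_{\boldsymbol z})\le\min_\theta\mathsf L_{\boldsymbol z}(\theta)+t\varepsilon\le\mathsf R_{\boldsymbol z}(P_{\boldsymbol z'})+\frac s2 .
$$
Adding the same inequality with the datasets exchanged shows that the algorithm has slack $s$.

For (b), let $\delta=\varepsilon/(1+\gamma/2)$ and choose $m\ge2$ with $r_m\le\varepsilon-\delta$. Given $n$, choose $d\ge1/\delta$ with $4d^{-1/(2n)}\le\gamma/2$. By Theorem 3(b), the problem on $H_d$ is $(m,\varepsilon)$-learnable. Since $s/(2\delta)\le s/(2\varepsilon)+\gamma/2$, Theorem 3(a) gives the claim. ∎

### D. Special Cases

For $\delta=1/d$, the two problems do not depend on $n$. Theorems 2 and 3 then yield the following corollary.

**Corollary 2.** *Let $\delta=1/d$. The smallest excess risk attainable in each class of algorithms behaves as follows. The upper bounds are uniform in $d$, and the limits are taken as $d\to\infty$ for each fixed $n\ge2$.*

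| Class of algorithms | Problem on $T_d$ | Problem on $H_d$ |
|---|---|---|
| Regularized ERM, including all GAs | $\to1$ | $\to1$ |
| Validation identity | $O(\sqrt{\log n/n})$ | $\to1$ |
| Validation inequality | $O(\sqrt{\log n/n})$ | $\to1$ |
| All algorithms | $O(\sqrt{\log n/n})$ | $O(\sqrt{\log n/n})$ |

The first row concerns priors and regularization factors chosen before the dataset is observed. No such separation is possible under uniform convergence, for instance in binary classification with bounded VC dimension, because ERM then learns and has slack zero. For general bounded losses, the identity of [1] extends to algorithms that learn beyond the reach of regularization, while the inequality of [1] cannot be imposed on all learnable problems.
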